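\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ds}{\delta_\star}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\title{Approximation properties of the stabilisation paths\\ of neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural ODE can be stabilised by replacing its weight matrix with the nearest one, in Frobenius norm, whose worst-case logarithmic norm is smaller by $\tau$. We ask which curves of functions the network can trace as $\tau$ grows. For LeakyReLU networks of width $d$ with bounded parameters, the answer changes when $\tau$ is of order $d^{-1/2}$. The largest possible change of the output has order $\min\{1,\tau\sqrt d\}$. As soon as $\tau\sqrt d$ stays away from zero, these curves are universal approximators: the network can follow any continuous curve of functions while its Lipschitz bound improves by a factor arbitrarily close to one. Moreover, every network can be widened, without changing the function it computes, so that an arbitrarily mild stabilisation replaces its off-diagonal weights by any others that strictly satisfy the stability bound. For a linear activation function, the width plays no role. A spectral norm constraint on the perturbation removes the effect, but it can force the perturbation to have rank proportional to $d$.
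\end{abstract}

\section{Introduction}
Let $\phi$ be the time--1 flow map of the neural ordinary differential equation (neural ODE) \cite{chen}
\begin{equation}\label{eq:ode}
\dot z(t)=\sigma(Az(t)+b),\qquad z(t)\in\R^d,\quad t\in[0,1],
\end{equation}
where $\sigma$ acts entrywise and has slopes in $[\alpha,1]$. De Marinis et al.\ \cite{source} study the networks
\begin{equation}\label{eq:net}
\varphi(x)=A_2\phi(A_1x+b_1)+b_2\in\R^n,\qquad x\in\R^m.
\end{equation}
The Lipschitz constant of $\varphi$ is at most $\|A_1\|_2\|A_2\|_2e^{\ds(A)}$, where
\[
\ds(A)=\max_{D\in\Omega_\alpha}\mu_2(DA).
\]
Here $\Omega_\alpha$ is the set of diagonal matrices with diagonal entries in $[\alpha,1]$, and $\mu_2$ is the largest eigenvalue of the symmetric part. To improve this bound by a factor $e^{-\tau}$, the stabilisation of \cite{stab,source} replaces $A$ by $A+\Delta$, where $\Delta$ solves
\begin{equation}\label{eq:stab}
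\text{minimise }\|\Delta\|_F\quad\text{subject to}\quad\ds(A+\Delta)=\ds(A)-\tau .
\end{equation}

The resulting loss of accuracy is estimated in \cite[Theorems 3.1 and 3.2]{source} through the singular values of $\Delta$. These become available only after \eqref{eq:stab} has been solved, whereas the quantity one chooses is $\tau$. It is natural to expect that a small $\tau$ gives a small $\Delta$, and hence almost the same function. This is how an unchanged classification accuracy is explained in \cite[Section 3.4]{source}. We are led to the following question: \emph{which curves of functions can the stabilised network trace while $\tau$ runs through a short interval?}

\subsection{Our contribution}
We answer this question for the LeakyReLU with any slope $0<\alpha<1$. In all our results, the norms of the parameters are bounded independently of $\tau$ and of the width $d$.
\begin{itemize}
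\item If $\tau\sqrt d$ is bounded away from zero, every continuous curve of continuous functions can be approximated, however small $\tau$ is (Theorem \ref{th:uap}).
\item The largest change of the output is of order $\min\{1,\tau\sqrt d\}$ (Theorems \ref{th:upper} and \ref{th:lower}). Thus only constant curves can be approximated if $\tau\sqrt d\to0$.
\item Any given network can be widened, with its function and the norms of its outer layers unchanged, so that stabilisation rewrites its off-diagonal weights in a prescribed way, up to an error $O(1/(\tau\sqrt d))$ (Theorem \ref{th:rewrite}).
\item Adding the constraint $\|\Delta\|_2=O(\tau)$ gives an error $O(\tau)$ at every width, but it can force the rank of $\Delta$ to be of order $d$ (Theorem \ref{th:cap}).
\end{itemize}

The proofs attach to a small network a number of stability constraints proportional to $d$, each violated by about $\tau$. The constraints require incompatible matrices $D\in\Omega_\alpha$, so their violations do not add up in $\ds$. Repairing them separately costs about $\tau\sqrt d$ in Frobenius norm. Rewriting the small network repairs all of them at a bounded cost, and \eqref{eq:stab} chooses the cheaper option.

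\subsection{Existing literature on stabilisation and approximation}
Guglielmi et al.\ \cite{contr} compute $\ds$ by eigenvalue optimisation and stabilise $A$ by subtracting a multiple of the identity. Problem \eqref{eq:stab} and an algorithm for it are due to De Marinis, Guglielmi, Sicilia and Tudisco \cite{stab}. The closest results to ours are the bounds of \cite{source} mentioned above. We know of no earlier sharp estimate in terms of $\tau$ when $\alpha<1$. For $\alpha=1$, problem \eqref{eq:stab} reduces to finding a nearest semidefinite matrix \cite{higham}.

The density of Lipschitz-constrained architectures in the Lipschitz functions has been established by Murari, Furuya and Sch\"onlieb \cite{mfs1,mfs2} and by Goujon \cite{goujon}. Such results say that a good constrained network exists. They do not describe the one obtained by projecting given weights onto the constraint.

Networks whose behaviour changes after compression were trained by Tian et al.\ \cite{tian}. Evans and Tanner \cite{evans} relate such backdoors to the size of the weight perturbation needed to change an output. Theorem \ref{th:rewrite} can be read as a backdoor triggered by stabilisation, in a network that violates the constraint by an arbitrarily small amount. The form of our question recalls the theorem of Greenbaum, Pt\'ak and Strako\v{s} on the possible convergence curves of GMRES \cite{gps}.

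We borrow several tools. Widening a network by copying neurons is standard \cite{net2net}. The quadratic identity used in Lemma \ref{lem:selector} is the equality case of the sector condition of robust control, see for instance \cite{fazlyab}. Lemma \ref{lem:random} is a sampled variant of the Friedgut--Kalai--Naor inequality \cite{fkn}, which we prove by the small-ball method of Koltchinskii and Mendelson \cite{km}.

\subsection{Preliminaries}
Unless stated otherwise, $0<\alpha<1$ and $\sigma(y)=\max\{y,\alpha y\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_{\infty,K}=\max_{x\in K}\|f(x)\|$, where $K\subset\R^m$ is compact and nonempty. A network is identified with its list of parameters, and $\varphi[A']$ is the network obtained from $\varphi$ by putting $A'$ in place of $A$. The \emph{states} of $\varphi$ are the values of the solutions of \eqref{eq:ode} with $z(0)=A_1x+b_1$, $x\in K$.

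\begin{definition}
The set $\cH_{d,R}$ consists of the networks \eqref{eq:net} of width $d$ such that $\|A_2\|_2=1$, $1\le\|A_1\|_2\le R$, and $\|A\|_2,\|b\|,\|b_1\|,\|b_2\|\le R$.
\end{definition}

\begin{definition}
A pair of vectors $V=(v,v')$ is \emph{admissible} if $v'=Dv$ for a diagonal matrix $D$ with diagonal entries in $\{\alpha,1\}$. Pairs carry the inner product of the direct sum. For a given level $\delta\in\R$, we set
\[
Q_A(V)=\langle v',Av\rangle-\delta\|v\|^2 .
\]
\end{definition}

Since $\langle Dv,Av\rangle$ is linear in $D$, we have
\begin{equation}\label{eq:var}
\ds(A)-\delta=\max\{Q_A(V)\ :\ V\text{ admissible},\ \|v\|=1\}.
\end{equation}
Hence $\ds$ is convex and $1$-Lipschitz for the spectral norm, and $\ds(A-tI)\le\ds(A)-\alpha t$ for $t\ge0$. The set $\{A:\ds(A)\le\delta\}$ is therefore closed, convex and nonempty. We denote by $\Pi_\delta$ the Frobenius projection onto it, which is $1$-Lipschitz for the Frobenius norm.

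The possibility of several minimisers in \eqref{eq:stab} is left open in \cite{stab,source}. It does not occur.

\begin{lemma}\label{lem:unique}
For $\tau\ge0$, the only solution of \eqref{eq:stab} is $\Delta=\Pi_{\ds(A)-\tau}(A)-A$, and
\[
\tau\le\|\Delta\|_2\le\|\Delta\|_F\le\tau\sqrt d/\alpha .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial. For $\tau>0$, the projection satisfies the equality constraint, as otherwise it could be moved towards $A$. It is the unique minimiser over a set containing the feasible set of \eqref{eq:stab}. The Lipschitz property of $\ds$ gives the lower bound, and comparison with $A-(\tau/\alpha)I$ gives the upper bound.
\end{proof}

\begin{definition}
The \emph{stabilisation path} of $\varphi$ is the family $\varphi_\tau=\varphi[\Pi_{\ds(A)-\tau}(A)]$, $\tau\ge0$.
\end{definition}

The next estimate is essentially \cite[Theorem 3.1]{source}.

\begin{lemma}\label{lem:pert}
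If the states of $\varphi$ have norm at most $M$, then
\[
\|\varphi[A']-\varphi\|_{\infty,K}\le e^{\max\{\ds(A'),0\}}\,\|A_2\|_2\,M\,\|A'-A\|_2 .
\]
One can take $M=e^{\max\{\ds(A),0\}}(\max_{x\in K}\|A_1x+b_1\|+\|b\|)$.
\end{lemma}

\begin{proof}
Let $z$ and $z+y$ be the solutions for $A$ and $A'$ with the same initial value. Then $\dot y=D(t)(A'y+(A'-A)z)$ and $\dot z=\tilde D(t)(Az+b)$, with $D(t),\tilde D(t)\in\Omega_\alpha$. Take inner products with $y$ and $z$ respectively, and apply Gronwall's inequality.
\end{proof}

\begin{definition}
A \emph{copying matrix} is a matrix $E\in\R^{d\times k}$ with nonnegative entries and orthonormal columns. If $\psi$ is a network of width $k$ with parameters $A_1,b_1,b,A_2,b_2$, its \emph{widening} by $E$ with weight matrix $A\in\R^{d\times d}$ has the parameters $EA_1,Eb_1,Eb,A_2E^\top,b_2$ and $A$.
\end{definition}

Widening preserves the norms of these five parameters. Each row of $E$ has at most one nonzero entry, so $\sigma(Ez)=E\sigma(z)$. Thus a widening $\varphi$ of $\psi$ satisfies
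\begin{equation}\label{eq:copy}
A'E=EB'\quad\Longrightarrow\quad\varphi[A']=\psi[B']\ \text{ on }\R^m,
\end{equation}
and in this case the states of $\varphi[A']$ are the images under $E$ of those of $\psi[B']$.

The letter $C$ denotes a constant, at least $1$, that may change from line to line. It may depend on $\alpha$, $\delta$ and the data fixed in a statement. It never depends on the quantities called $d,N,\Theta,\eta,\rho,\tau,s$.

\subsection{Paper organisation}
Section \ref{sec:uap} contains the construction and the universal approximation theorem. Section \ref{sec:bounds} gives matching upper and lower bounds and treats arbitrary given networks. Section \ref{sec:cap} considers stabilisation under a spectral norm constraint.

\section{Universal approximation theorem}\label{sec:uap}
Our first result says that arbitrarily short stabilisation paths can have any shape.

\begin{theorem}\label{th:uap}
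Let $F:[0,1]\times\R^m\to\R^n$ be continuous, let $K\subset\R^m$ be compact, and let $\delta\in\R$ and $\varepsilon,\theta>0$. There exist $R,\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ and every width $d\ge\theta\tau^{-2}$, there is $\varphi\in\cH_{d,R}$ with $\ds(A)=\delta+\tau$ and
\[
\|F(s,\cdot)-\varphi_{s\tau}\|_{\infty,K}\le\varepsilon\qquad\text{for all }s\in[0,1].
\]
\end{theorem}

The bound $R$ is fixed before $\tau$, so the effect cannot be attributed to parameters or states that grow as $\tau\to0$. The proof takes five lemmas.

\subsection{Copies of a network}
Let $\Theta$ be a finite set with the uniform probability, and let $\E$ denote the mean over $\Theta$. We identify $L^2(\Theta;\R^k)$ with $\R^{k|\Theta|}$ through $v\mapsto|\Theta|^{-1/2}(v(\omega))_{\omega\in\Theta}$. This preserves inner products and admissibility. For $B\in\R^{k\times k}$ with diagonal part $\Lambda$, we define
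\[
B^\Theta v=\Lambda v+(B-\Lambda)\E v .
\]
On constant functions, $B^\Theta$ acts as $B$. Part (b) below shows that a linear term of mean zero can steer the maximiser of $Q_{B^\Theta}$ to a pair with any prescribed mean.

\begin{lemma}\label{lem:copies}
Let $B\in\R^{k\times k}$.
\begin{itemize}
\item[(a)] We have $\ds(B^\Theta)\le\ds(B)$.
\item[(b)] Let $\ds(B)<\delta$. For every sufficiently large integer $q$ and all $u,u'\in\R^k$, there are maps $V_*,Z_*:\Z_q\to\R^k\times\R^k$ with the following property. If $\pi:\Theta\to\Z_q$ is uniformly distributed, $V_\pi=V_*\circ\pi$ and $Z_\pi=Z_*\circ\pi$, then $V_\pi$ is admissible, $\E V_\pi=(u,u')$, $\E Z_\pi=0$, and
\begin{equation}\label{eq:expose}
Q_{B^\Theta}(V)+2t\langle Z_\pi,V\rangle-t^2\langle Z_\pi,V_\pi\rangle\le-C^{-1}\|V-tV_\pi\|^2
\end{equation}
for all admissible $V$ and all $t\in\R$. Both sides vanish at $V=tV_\pi$.
\end{itemize}
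\end{lemma}

\begin{proof}
Let $\delta>\ds(B)$. Then $\delta>B_{ii}$ and $\delta>\alpha B_{ii}$ for all $i$. We describe a pair $(v,v')$ of vectors of $\R^k$ by the variables $z_i=(\xi_i,\zeta_i)\in\R^2$, where
\[
v_i=\frac{\xi_i}{\sqrt{\delta-B_{ii}}}+\frac{\zeta_i}{\sqrt{\delta-\alpha B_{ii}}},\qquad
v_i'=\frac{\xi_i}{\sqrt{\delta-B_{ii}}}+\frac{\alpha\zeta_i}{\sqrt{\delta-\alpha B_{ii}}}.
\]
This change of variables is invertible because $\alpha<1$. The pair is admissible exactly when every $z_i$ lies on a coordinate axis. Write $\langle v',(B-\Lambda)v\rangle=\langle z,Mz\rangle$ with $M$ symmetric. The $2\times2$ diagonal blocks of $M$ vanish. On admissible pairs, $Q_B=\langle z,Mz\rangle-\|z\|^2$, and $Q_{B^\Theta}$ coincides with the quadratic form
\[
J(z)=\langle\E z,M\E z\rangle-\E\|z\|^2,\qquad z\in L^2(\Theta;\R^{2k}).
\]

By compactness, there is $\gamma\in(0,1)$ such that $\langle z,Mz\rangle\le(1-\gamma)\|z\|^2$ for admissible $z\in\R^{2k}$. Any $z_i\in\R^2$ is the mean of a random point on the axes whose length is $\|z_i\|_1=|\xi_i|+|\zeta_i|$. Choose these points independently for $i=1,\dots,k$ and take expectations. Since the diagonal blocks of $M$ vanish, we obtain
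\begin{equation}\label{eq:relax}
\langle z,Mz\rangle\le(1-\gamma)\sum_i\|z_i\|_1^2\qquad\text{for all }z\in\R^{2k}.
\end{equation}
An admissible function $z$ satisfies $\|\E z_i\|_1^2\le\E\|z_i\|^2$, and so $J(z)\le0$. As $\delta>\ds(B)$ was arbitrary, this proves (a).

For (b), let $q\ge16/\gamma$. Let $\bar z=(\bar\xi_i,\bar\zeta_i)_i$ correspond to $(u,u')$, and write $M\bar z-\bar z=(r_i,r_i')_i$. We define functions $z^0$ and $\nu$ of $\pi$ by
\[
\begin{array}{c|cccc}
\pi&1&2&3&4\\ \hline
z_i^0&(L+q\bar\xi_i,\,0)&(-L,\,0)&(0,\,L+q\bar\zeta_i)&(0,\,-L)\\
\nu_i&0&(0,\,qr_i')&0&(qr_i,\,0)
\end{array}
\]
and by zero for the other values of $\pi$. We take $L>0$ so large that $\|\nu_i\|\le\frac\gamma4\|z_i^0\|$ pointwise. The function $z^0$ is admissible and has mean $\bar z$, and $\nu_i\perp z_i^0$ pointwise. Moreover, $y=z^0-M\bar z+\nu$ has mean zero, and $\langle y,z^0\rangle=-J(z^0)$. For admissible $z=z^0+w$, expanding $J$ gives
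\begin{equation}\label{eq:expand}
J(z)+2\langle y,z\rangle-\langle y,z^0\rangle=J(w)+2\langle\nu,w\rangle .
\end{equation}

At any point of $\Theta$, the product $\langle\nu_i,w_i\rangle=\langle\nu_i,z_i\rangle$ vanishes unless $z_i\perp z_i^0$. In the latter case, $2\langle\nu_i,w_i\rangle\le\frac\gamma2\|z_i^0\|\|z_i\|\le\frac\gamma4\|w_i\|^2$. Next, $\|w_i\|_1=\|w_i\|$ outside an event of probability $4/q$, and $\|w_i\|_1\le\sqrt2\|w_i\|$ everywhere. The Cauchy--Schwarz inequality yields $\|\E w_i\|_1^2\le(1+4/q)\E\|w_i\|^2$. By \eqref{eq:relax}, the right-hand side of \eqref{eq:expand} is at most
\[
\Big((1-\gamma)\big(1+\tfrac\gamma4\big)-1+\tfrac\gamma4\Big)\E\|w\|^2\le-\tfrac\gamma2\,\E\|w\|^2 .
\]
Let $V_\pi$ correspond to $z^0$, and define $Z_\pi$ by $\langle Z_\pi,V\rangle=\langle y,z\rangle$. The change of variables is the same at every point of $\Theta$, so $Z_\pi$ is a function of $\pi$ with mean zero. We have proved \eqref{eq:expose} for $t=1$. It follows for $t\ne0$ by homogeneity, and for $t=0$ by continuity.
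\end{proof}

\subsection{Mutually exclusive constraints}
We next construct a matrix $S$ of size $O(N)$ for which the maximum in \eqref{eq:var} is attained on $N$ separate lines.

\begin{lemma}\label{lem:random}
For every $N$ there is $\Phi\in\mathbb C^{N'\times N}$, with $N'\le CN$ and $\|\Phi\|_2\le C$, whose first $N$ rows form the identity, whose entries are real or purely imaginary, whose columns have norm $\sqrt2$, and which satisfies
\begin{equation}\label{eq:fkn}
\|y\|^2-\max_jy_j^2\le C\sum_i\min\{|\operatorname{Re}(\Phi y)_i|,|\operatorname{Im}(\Phi y)_i|\}^2\qquad\text{for all }y\in\R^N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent and uniform in $\{\pm1\}^N$. For a unit vector $y$, put
\[
X=\tfrac12\langle\xi+\xi',y\rangle,\qquad Y=\tfrac12\langle\xi-\xi',y\rangle,\qquad r(y)=\big(1-\max_jy_j^2\big)^{1/2}.
\]
Then $XY=\frac12\sum_{j<l}y_jy_l(\xi_j\xi_l-\xi_j'\xi_l')$, so $\E(XY)^2=\frac14(1-\sum_jy_j^4)\ge r(y)^2/4$. Bonami's lemma \cite[Chapter 9]{odonnell} states that a polynomial $f$ of degree two in independent signs satisfies $\E f^4\le81(\E f^2)^2$. By the Paley--Zygmund inequality, $|XY|\ge r(y)/4$ with probability at least $1/144$. Since $\E(X^2+Y^2)=1$, the event $\max\{|X|,|Y|\}>17$ has probability at most $1/289$. Therefore
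\begin{equation}\label{eq:smallball}
\mathbb P\big(\min\{|X|,|Y|\}\ge r(y)/68\big)\ge1/288 .
\end{equation}

Each event in \eqref{eq:smallball} has the form $(H_1\cup H_2)\cap(H_3\cup H_4)$ with half-spaces $H_i\subset\R^{2N}$. By the Sauer--Shelah lemma, these events form a class of VC dimension at most $CN$. For a class of VC dimension $v\ge1$ and $M$ independent samples, the expected largest difference between frequencies and probabilities is at most $C\sqrt{v/M}$ \cite[Theorem 8.3.23]{vershynin}. Take $M$ to be a sufficiently large constant multiple of $N$. With probability at least $3/4$, every event in \eqref{eq:smallball} then occurs for at least $M/576$ of $M$ independent samples of $(\xi,\xi')$. Also, an $M\times N$ matrix of independent signs has spectral norm at most $C(\sqrt M+\sqrt N)$ with probability at least $7/8$ \cite[Theorem 4.4.5]{vershynin}.

Fix samples for which the frequency bound and the norm bounds for both sign matrices hold. Let $\Phi$ consist of the identity followed by the $M$ rows $\frac1{2\sqrt M}\big((\xi+\xi')+\ii(\xi-\xi')\big)^\top$. Each entry of these rows is $\pm M^{-1/2}$ or $\pm\ii M^{-1/2}$, and the sum in \eqref{eq:fkn} is at least $r(y)^2/(576\cdot68^2)$ for every unit vector $y$.
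\end{proof}

From now on, $g[l]$ denotes the $l$-th coordinate of a vector $g$, and $e_l$ the $l$-th standard basis vector.

\begin{lemma}\label{lem:selector}
Let $\delta\in\R$. There is $C_0$ such that, for all $N\ge1$ and $d'\ge C_0N$, there exist $S\in\R^{d'\times d'}$ with $\|S\|_2\le C$ and admissible pairs $G_j=(g_j,g_j')$, $j=1,\dots,N$, with the following properties.
\begin{itemize}
\item[(a)] The first $N$ coordinates of $g_j$, and those of $g_j'$, form the vector $e_j$. The norm of $g_j$ does not depend on $j$. The matrices with columns $g_j$ and $g_j'$ have spectral norm at most $C$.
\item[(b)] We have $Q_S(G_j)=0$. Every admissible pair can be written as $G=tG_j+H$, for some $j$, $t\in\R$ and $H=(h,h')$, in such a way that
\[
t\,h[j]=t\,h'[j]=0\qquad\text{and}\qquad Q_S(G)\le-C^{-1}\|H\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma \ref{lem:random}. We regard $\mathbb C^{N'}$ as the span of the first $2N'$ coordinates of $\R^{d'}$, with the real parts listed first. Since $\alpha^2<\alpha<1$, there are $\kappa,\beta>0$ such that
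\[
a:=\alpha+\frac\delta\kappa=\frac{1+\alpha^2\beta^2}{1+\beta^2}.
\]
Put $w=1+\ii\beta$, $w'=1+\ii\alpha\beta$, $g_j=w\Phi e_j$ and $g_j'=w'\Phi e_j$. These pairs are admissible because each entry of $\Phi$ is real or purely imaginary, and (a) is immediate.

For $g\in\R^{d'}$, let $w\Phi y$, with $y\in\R^N$, be its orthogonal projection onto the real subspace $w\Phi\R^N$. We set
\[
Tg=w'\Phi y,\qquad S=\kappa\big(2T-(1+\alpha)I\big).
\]
An admissible pair $G=(g,g')$ satisfies $(1+\alpha)\langle g',g\rangle=\|g'\|^2+\alpha\|g\|^2$. Together with $\|Tg\|^2=a\|w\Phi y\|^2$, this gives
\begin{equation}\label{eq:square}
Q_S(G)=\kappa\big(2\langle g',Tg\rangle-\|g'\|^2-a\|g\|^2\big)=-\kappa\big(\|g'-w'\Phi y\|^2+a\|g-w\Phi y\|^2\big).
\end{equation}
In particular, $Q_S(G_j)=0$, and $r=\|G-\sum_ly_lG_l\|$ satisfies $Q_S(G)\le-r^2/C$.

Write $(\Phi y)_i=\xi+\ii\zeta$. The $i$-th real coordinates of $w\Phi y$ and $w'\Phi y$ are $x=\xi-\beta\zeta$ and $x'=\xi-\alpha\beta\zeta$. Thus $x'-x=(1-\alpha)\beta\zeta$ and $x'-\alpha x=(1-\alpha)\xi$. One of $g'[i]-g[i]$ and $g'[i]-\alpha g[i]$ is zero, so
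\[
(1-\alpha)\min\{|\xi|,\beta|\zeta|\}\le|g[i]-x|+|g'[i]-x'| .
\]
We square, sum over $i$, and use \eqref{eq:fkn}. If $j$ maximises $|y_j|$, we find $\|y-y_je_j\|\le Cr$, and hence $\|G-y_jG_j\|\le Cr$. In particular, both $g[j]$ and $g'[j]$ are within $Cr$ of $y_j$.

If $g'[j]=g[j]$, take $t=g[j]$, so that $h[j]=h'[j]=0$. Otherwise $g'[j]=\alpha g[j]$, which forces $|y_j|\le Cr$, and we take $t=0$. In both cases $|t-y_j|\le Cr$, and so $\|H\|\le Cr$.
\end{proof}

\subsection{Coupling the constraints to the network}
We now attach each pair $G_j$ to the copies of a network, with a weak coupling of strength $\eta$.

\begin{lemma}\label{lem:lift}
Let $\bar B\in\R^{k\times k}$ satisfy $\ds(\bar B)<\delta$, and let $u_\nu,u_\nu'\in\R^k$ for $\nu=1,\dots,r$. There are $\eta_0\in(0,1]$ and $d_0$ such that, for every $d\ge d_0$, there exist a copying matrix $E\in\R^{d\times k}$, an integer $N$, and a continuous family of $d\times d$ matrices $\bar A=\bar A(\eta)$, $0<\eta\le\eta_0$, with admissible pairs $P_j=(p_j,p_j')$, $j=1,\dots,N$, satisfying the following.
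\begin{itemize}
\item[(a)] $\bar AE=E\bar B$ and $\|\bar A\|_2\le C$.
\item[(b)] $Q_{\bar A}(P_j)=0$, and every admissible $P$ satisfies $Q_{\bar A}(P)\le-C^{-1}\|P-tP_j\|^2$ for some $j$ and $t$. In particular, $\ds(\bar A)=\delta$.
\item[(c)] The indices $j$ are divided into $r$ classes of equal size. On class $\nu$, we have $E^\top p_j=\eta u_\nu$ and $E^\top p_j'=\eta u_\nu'$, and $\|p_j\|$ is constant and lies in $[1,C]$.
\item[(d)] The matrix $W=\frac r{N\eta^2}\sum_jp_j'p_j^\top$ satisfies
\[
\Big\|W-\sum_\nu Eu_\nu'u_\nu^\top E^\top\Big\|_F\le\frac C{\eta^2\sqrt d}.
\]
\item[(e)] If $B$ has the same diagonal as $\bar B$ and $\ds(B)<\delta$, then $\ds(\bar A+E(B-\bar B)E^\top)\le\delta+C\eta^2$, where $C$ also depends on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a prime $q$ to which Lemma \ref{lem:copies}(b) applies for $\bar B$. Let $d_0=r(kq^2+C_0)$ and $N=r\lfloor d/d_0\rfloor$, so that $N\ge d/C$. Let $f$ be the least nonnegative integer with $q^f\ge N$, and put $\Theta=\Z_q\times\Z_q^f$. Then $|\Theta|\le q^2N$. For distinct $\chi_1,\dots,\chi_N\in\Z_q^f$, the maps
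\[
\pi_j(\omega_0,\omega)=\omega_0+\chi_j\cdot\omega
\]
are uniformly distributed and pairwise independent.

Divide the indices into $r$ classes of equal size. For $j$ in class $\nu$, let $V_j=(v_j,v_j')$ and $Z_j=(a_j,a_j')$ be the pairs that Lemma \ref{lem:copies}(b) associates with $(u_\nu,u_\nu')$ and $\pi_j$. Put $c_j=\langle Z_j,V_j\rangle$. All these objects have norm at most $C$. By pairwise independence, each of the four families $(a_j)$, $(a_j')$, $(v_j-\E v_j)$, $(v_j'-\E v_j')$ is orthogonal, and
\begin{equation}\label{eq:orth}
\langle a_l,v_j\rangle=\langle a_l',v_j'\rangle=0\qquad\text{for }l\ne j .
\end{equation}

Apply Lemma \ref{lem:selector} with $d'=d-k|\Theta|\ge C_0N$. On $\R^d=L^2(\Theta;\R^k)\oplus\R^{d'}$, let $Eu=(u,0)$, where $u$ is viewed as a constant function. This is a copying matrix, and $E^\top(v,g)=\E v$. Define
\begin{equation}\label{eq:Abar}
\bar A\begin{pmatrix}v\\ g\end{pmatrix}=
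\begin{pmatrix}
\bar B^\Theta v+2\eta\sum_{l\le N}g[l]\,a_l'\\[3pt]
Sg+\sum_{l\le N}\big(2\eta\langle a_l,v\rangle-\eta^2c_l\,g[l]\big)e_l
\end{pmatrix},
\end{equation}
and $p_j=(\eta v_j,g_j)$, $p_j'=(\eta v_j',g_j')$. Property (c) holds by construction. Property (a) follows from $\E a_l=0$ and Bessel's inequality.

To prove (b), let $P$ be admissible, with components $V$ and $G$. Then
\begin{equation}\label{eq:total}
Q_{\bar A}(P)=Q_{\bar B^\Theta}(V)+Q_S(G)+\Gamma(V,G),
\end{equation}
where
\[
\Gamma(V,G)=\sum_{l\le N}\Big(2\eta\,g[l]\langle a_l',v'\rangle+2\eta\,g'[l]\langle a_l,v\rangle-\eta^2c_l\,g[l]\,g'[l]\Big).
\]
For arbitrary pairs, Bessel's inequality gives
\begin{equation}\label{eq:Gamma}
|\Gamma(V,G)|\le C\eta\|V\|\|G\|+C\eta^2\|G\|^2 .
\end{equation}
Write $G=tG_j+H$ as in Lemma \ref{lem:selector}(b), and put $Y=V-\eta tV_j$. When we expand $\Gamma$, all terms that contain both $t$ and a coordinate of $H$ vanish. This follows from \eqref{eq:orth} and Lemma \ref{lem:selector}(a) if $l\ne j$, and from $th[j]=th'[j]=0$ if $l=j$. What remains is
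\[
\Gamma(V,G)=2\eta t\langle Z_j,V\rangle-\eta^2t^2c_j+\Gamma(Y,H).
\]
We insert this into \eqref{eq:total} and use \eqref{eq:expose} with $\eta t$ in place of $t$. We obtain
\[
Q_{\bar A}(P)\le-(C^{-1}-C\eta)\big(\|Y\|^2+\|H\|^2\big),
\]
and $Q_{\bar A}(P)=0$ if $Y=H=0$. Since $\|Y\|^2+\|H\|^2=\|P-tP_j\|^2$, this proves (b) for small $\eta_0$.

For (d), let $X$ be the matrix with columns $p_j$, and put $X_0=EE^\top X$ and $X_1=X-X_0$. Define $X',X_0',X_1'$ likewise from the $p_j'$. The columns of $X_1$ are $(\eta(v_j-\E v_j),g_j)$, so $\|X_1\|_2\le C$, and similarly $\|X_1'\|_2\le C$. Also $\|X\|_F,\|X_0'\|_F\le C\sqrt N$. By (c), the matrix estimated in (d) equals
\[
\frac r{N\eta^2}\big(X'X^\top-X_0'X_0^\top\big)=\frac r{N\eta^2}\big(X_1'X^\top+X_0'X_1^\top\big).
\]
Its Frobenius norm is at most $C/(\eta^2\sqrt N)$, which proves (d).

Finally, since the diagonals agree, $A=\bar A+E(B-\bar B)E^\top$ is the matrix \eqref{eq:Abar} with $B^\Theta$ in place of $\bar B^\Theta$. Lemma \ref{lem:copies}(a), the inequality $Q_S\le0$ and \eqref{eq:Gamma} show that, for admissible $P$,
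\[
Q_A(P)\le-(\delta-\ds(B))\|v\|^2+C\eta\|v\|\|g\|+C\eta^2\|g\|^2\le C\eta^2\|g\|^2 .
\]
This is (e).
\end{proof}

After a small rank-one change of $\bar A$, we can follow the whole stabilisation path. It undoes the change at an almost constant speed.

\begin{lemma}\label{lem:dial}
Let $\ds(\bar B)<\delta$ and let $u,u'\in\R^k$ be unit vectors. There is $C$ such that, whenever $d\ge C$, $0<\rho\le1/C$ and $0<\tau\le\rho/C$, there exist a copying matrix $E$ and $A\in\R^{d\times d}$ with
\[
AE=E(\bar B+\rho u'u^\top),\qquad\|A\|_2\le C,\qquad\ds(A)=\delta+\tau .
\]
Moreover, with $U=Eu'u^\top E^\top$, for all $s\in[0,1]$,
\begin{equation}\label{eq:dial}
\big\|\Pi_{\ds(A)-s\tau}(A)-(A-s\rho U)\big\|_F^2\le C\rho^3\Big(1+\frac1{\tau\sqrt d}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:lift} with $r=1$. Put $A=\bar A+\rho U$ and $\ell=\|p_j\|$, and let $C_1$ be the constant in part (b) of that lemma. Let $P=(p,p')$ be admissible with $\|p\|=1$, take $j$ and $t$ from (b), and put $h=\|P-tP_j\|$. Then $|t|\ell\le1+h$, so both $\|E^\top p\|$ and $\|E^\top p'\|$ are at most $|t|\eta+h\le\eta/\ell+2h$. For $8C_1\rho\le1$, maximising over $h$ gives
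\[
Q_A(P)\le-\frac{h^2}{C_1}+\rho\Big(\frac\eta\ell+2h\Big)^2\le\frac{\rho\eta^2}{\ell^2(1-4C_1\rho)}.
\]
On the other hand, $Q_A(P_j)=\rho\eta^2$. By \eqref{eq:var},
\begin{equation}\label{eq:gap}
\rho\le\frac{\ell^2}{\eta^2}\big(\ds(A)-\delta\big)\le\rho+8C_1\rho^2\le2\rho .
\end{equation}
Thus $\ds(A)-\delta$, which is continuous in $\eta$, tends to zero as $\eta\to0$ and is at least $\rho/C$ at $\eta_0$. We choose $\eta$ so that it equals $\tau$. Then $\eta^{-2}\le2\rho/\tau$, and Lemma \ref{lem:lift}(d) gives $\|W-U\|_F\le C\rho/(\tau\sqrt d)$.

Let $\Delta=\Pi_{\ds(A)-s\tau}(A)-A$. By convexity, the matrix $A-s\rho U=(1-s)A+s\bar A$ has $\ds\le\delta+(1-s)\tau$. Since $\|U\|_F=1$, it follows that $\|\Delta\|_F\le s\rho$. Testing the constraint on $P_j$, we also have
\[
\rho\eta^2+\langle p_j',\Delta p_j\rangle=Q_{A+\Delta}(P_j)\le(1-s)\tau\ell^2 .
\]
We average over $j$, divide by $\eta^2$ and use \eqref{eq:gap}. This yields $\langle W,\Delta\rangle_F\le-s\rho+C\rho^2$, and therefore
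\[
\langle U,\Delta\rangle_F\le-s\rho+C\rho^2\Big(1+\frac1{\tau\sqrt d}\Big).
\]
Now \eqref{eq:dial} follows from $\|\Delta+s\rho U\|_F^2\le2s^2\rho^2+2s\rho\langle U,\Delta\rangle_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uap}]
We first build a small network in which $s$ enters through a rank-one term. Fix $\lambda>0$ with $-\alpha\lambda<\delta$, and put $\bar B=-\lambda I$, so that $\ds(\bar B)<\delta$. The time--1 flow map $\chi$ of $\dot y=\sigma(-\lambda y)$ equals $e^{-\alpha\lambda}y$ for $y\ge0$ and $e^{-\lambda}y$ for $y\le0$. Shallow networks with a continuous nonpolynomial activation function are dense in the continuous functions on compact sets \cite{leshno}. Hence there is a nonzero function
\[
\tilde F(s,x)=\sum_{i=3}^kc_i\,\chi\big(a_i\cdot x+\beta_i-(1-s)w_i\big),\qquad c_i\in\R^n,
\]
within $\varepsilon/2$ of $F$ on $[0,1]\times K$. The solution of
\begin{equation}\label{eq:neuron}
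\dot z_i=\sigma\big(-\lambda z_i+\lambda(1-s)w_i\big),\qquad z_i(0)=a_i\cdot x+\beta_i,
\end{equation}
satisfies $z_i(1)=\chi(a_i\cdot x+\beta_i-(1-s)w_i)+(1-s)w_i$. For $a_2=0$, $\beta_2=0$ and $w_2=1$, this gives $z_2(1)=(1-s)(1-e^{-\lambda})$. We can therefore choose $c_2$ so that $\sum_{i\ge2}c_iz_i(1)=\tilde F(s,x)$.

This identity persists if we multiply all $a_i,\beta_i,w_i$ by a positive number and divide all $c_i$ by it. So we may assume that $A_2=[0,c_2,\dots,c_k]$ has norm one. Adding a neuron with $\|a_i\|=1$ and $c_i=0$, we may also assume that the matrix $A_1$ with rows $0,a_2^\top,\dots,a_k^\top$ has norm at least one.

Put $w=(0,w_2,\dots,w_k)$, $u=e_1$ and $u'=w/\|w\|$. For $0<\rho\le1$, let $\zeta=\lambda\|w\|/\rho$, and let $\psi$ have the parameters $A_1$, $A_2$ and
\[
b_1=(\zeta,\beta_2,\dots,\beta_k),\qquad b=\lambda\zeta e_1,\qquad b_2=0 .
\]
With the weight matrix $B_s=\bar B+(1-s)\rho u'u^\top$, the first neuron stays equal to $\zeta$ and the others solve \eqref{eq:neuron}. Thus $\psi[B_s]=\tilde F(s,\cdot)$, and its states have norm at most $C/\rho$.

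The data $\bar B,u,u'$ do not depend on $\rho$. Take $E$ and $A$ from Lemma \ref{lem:dial}, and let $\varphi$ be the corresponding widening of $\psi$. Since $(A-s\rho U)E=EB_s$, property \eqref{eq:copy} gives $\varphi[A-s\rho U]=\tilde F(s,\cdot)$. We apply Lemma \ref{lem:pert} to this network and use \eqref{eq:dial} with $\tau\sqrt d\ge\sqrt\theta$. For $\tau\le1$, we get
\[
\|\varphi_{s\tau}-\tilde F(s,\cdot)\|_{\infty,K}\le e^{|\delta|+1}\cdot\frac C\rho\cdot C\rho^{3/2}\le C\sqrt\rho .
\]
Fix $\rho$ so small that Lemma \ref{lem:dial} allows it and $C\sqrt\rho\le\varepsilon/2$. The other hypotheses of that lemma then hold for all sufficiently small $\tau$ and all $d\ge\theta\tau^{-2}$. With $\rho$ fixed, the parameters of $\varphi$ are bounded independently of $\tau$ and $d$.
\end{proof}

\begin{remark}
Take a finite test set and finitely many values of $s$, and prescribe a predicted class for each point at each of these values. Some continuous $F$ realises these predictions with a positive margin. By Theorem \ref{th:uap}, the accuracy can therefore follow any prescribed finite sequence of values attainable on the test set, monotone or not, within an arbitrarily short range of stability levels.
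\end{remark}

\section{Approximation bounds}\label{sec:bounds}
We now determine how far $\varphi_\tau$ can be from $\varphi$.

\subsection{Approximation upper bound}

\begin{theorem}\label{th:upper}
There is $C$, depending only on $R$ and $K$, such that every $\varphi\in\cH_{d,R}$ satisfies
\[
\|\varphi_\tau-\varphi\|_{\infty,K}\le C\min\{1,\tau\sqrt d/\alpha\}\qquad\text{for all }\tau\ge0.
\]
In the linear case $\alpha=1$, the right-hand side can be replaced by $C\min\{1,\tau\}$.
\end{theorem}

\begin{proof}
Both weight matrices have $\ds\le R$. By Lemma \ref{lem:pert}, both networks are bounded by $C$ on $K$, and they differ by at most $C\|\Delta\|_2$. The first claim follows from Lemma \ref{lem:unique}. For $\alpha=1$, the projection keeps the skew-symmetric part of $A$ and truncates the eigenvalues of the symmetric part at $\ds(A)-\tau$ \cite{higham}. Hence $\|\Delta\|_2=\tau$.
\end{proof}

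Consequently, the width $\theta\tau^{-2}$ in Theorem \ref{th:uap} cannot be replaced by $o(\tau^{-2})$, and the hypothesis $\alpha<1$ is necessary.

\subsection{Approximation lower bound}

\begin{theorem}\label{th:lower}
For every $\delta\in\R$ and compact $K$, there are $R$ and $C$ such that, for all $d\ge C$ and $0<\tau\le1/C$, some $\varphi\in\cH_{d,R}$ with $\ds(A)=\delta+\tau$ satisfies
\[
\|\varphi_\tau(x)-\varphi(x)\|\ge C^{-1}\min\{1,\tau\sqrt d\}\qquad\text{for all }x\in K .
\]
\end{theorem}

\begin{proof}
Let $k=2$, $u=e_1$, $u'=e_2$ and $\bar B=-\lambda I$, where $\lambda>0$ and $-\alpha\lambda<\delta$. Choose $\beta$ with $x_1+\beta\ge1$ on $K$. Let $\psi$ have $z(0)=(x_1+\beta,0)$, $b=0$ and output $z_2(1)e_1$. Then $\psi[\bar B]=0$. By homogeneity,
\[
\psi[\bar B+\rho u'u^\top](x)=c\rho(x_1+\beta)e_1,
\]
where $c=y(1)$ and $\dot y=\sigma(-\lambda y+e^{-\alpha\lambda t})$, $y(0)=0$. We have $c>0$ because $\dot y>0$ whenever $y\le0$.

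Apply Lemma \ref{lem:dial} with $\rho=\vartheta\min\{1,\tau\sqrt d\}$, and let $\varphi$ be the corresponding widening of $\psi$. Then $\|\varphi(x)\|\ge c\rho$ on $K$, while $\varphi[A-\rho U]=0$. Lemma \ref{lem:pert} and \eqref{eq:dial} with $s=1$ give $\|\varphi_\tau\|_{\infty,K}\le C\rho\sqrt\vartheta$, with $C$ independent of $\vartheta$. Fix $\vartheta$ so small that Lemma \ref{lem:dial} allows every $\rho\le\vartheta$ and this bound is at most $c\rho/2$. Since $\tau/\rho=\max\{\tau,d^{-1/2}\}/\vartheta$, the other hypotheses of that lemma hold for small $\tau$ and large $d$.
\end{proof}

So far the small networks were designed for the purpose. The next theorem starts from an arbitrary one, keeps its function exactly, and makes an arbitrarily small concession on the stability level. There is no smallness assumption on $B-\bar B$.

\begin{theorem}\label{th:rewrite}
Let $\psi$ be a network of width $k$ with weight matrix $B$. Let $\bar B\ne B$ have the same diagonal as $B$, let $\delta>\max\{\ds(B),\ds(\bar B)\}$, and let $K$ be compact. There is $C$ such that, for all $d\ge C$ and $0<\tau\le1/C$, there is a widening $\varphi$ of $\psi$, of width $d$, with $\|A\|_2\le C$, $\ds(A)=\delta+\tau$, and
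\[
\varphi=\psi\ \text{ on }\R^m,\qquad\big\|\varphi_\tau-\psi[\bar B]\big\|_{\infty,K}\le\frac C{\tau\sqrt d}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lift} with $r=k$, $u_\nu=e_\nu$ and $u_\nu'=(B-\bar B)e_\nu$. Put $U=E(B-\bar B)E^\top$ and $A=\bar A+U$. Then $AE=EB$, so the widening $\varphi$ equals $\psi$ by \eqref{eq:copy}.

For $j$ in class $\nu$, we have $Q_A(P_j)=\eta^2\|u_\nu'\|^2$, and some $u_\nu'$ is nonzero. Together with parts (c) and (e) of Lemma \ref{lem:lift}, this gives
\[
C^{-1}\eta^2\le\ds(A)-\delta\le C\eta^2 .
\]
By continuity, we can choose $\eta$ with $\ds(A)=\delta+\tau$. Part (d) then reads
\begin{equation}\label{eq:WU}
\|W-U\|_F\le C/(\tau\sqrt d).
\end{equation}
If $\ds(A')\le\delta$, then $Q_{A'}(P_j)\le0=Q_{\bar A}(P_j)$ for all $j$. Summing over $j$, we find
\begin{equation}\label{eq:normal}
\langle W,A'-\bar A\rangle_F\le0\qquad\text{whenever }\ds(A')\le\delta .
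\end{equation}
This is the variational characterisation of $\Pi_\delta(\bar A+W)=\bar A$. Since $\Pi_\delta$ is $1$-Lipschitz,
\[
\|\Pi_\delta(A)-\bar A\|_F\le\|U-W\|_F\le C/(\tau\sqrt d).
\]
Finally, $\varphi[\bar A]=\psi[\bar B]$ by \eqref{eq:copy}, and its states are bounded by $C$. Lemma \ref{lem:pert} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:rewrite} extends to every Lipschitz activation function with slopes in $[\alpha,1]$, with the same matrices. Multiply $EA_1$, $Eb_1$ and $Eb$ by $|\Theta|^{1/2}$, divide $A_2E^\top$ by the same number, and give the last $d'$ neurons the bias $\sigma^{-1}(0)$. Then \eqref{eq:copy} holds without homogeneity. The product $\|A_1\|_2\|A_2\|_2$ in the Lipschitz bound and the product $\|A_2\|_2M$ in Lemma \ref{lem:pert} are those of the small network.
\end{remark}

\begin{remark}
The conclusions persist when \eqref{eq:stab} is solved approximately. Indeed, by the variational characterisation of the projection, any $A'$ with $\ds(A')\le\delta$ satisfies
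\[
\|A'-\Pi_\delta(A)\|_F^2\le\|A'-A\|_F^2-\|\Pi_\delta(A)-A\|_F^2 .
\]
\end{remark}

\subsection{Example}
Let $m=n=1$ and $k=3$. Let $\psi$ have $z(0)=(x,0,0)$, $b=0$ and output $(z_2(1)-z_3(1))/\sqrt2$, and take
\[
B=-\tfrac2\alpha I+e_2e_1^\top,\qquad\bar B=-\tfrac2\alpha I+e_3e_1^\top .
\]
Both matrices have $\ds\le-1$, so we may choose $\delta=0$. The value $\psi(x)$ has the sign of $x$, and $\psi[\bar B]=-\psi$. Label the points of $K=[-2,-1]\cup[1,2]$ by their sign. For every small $\tau$, Theorem \ref{th:rewrite} gives a network of width $O(\tau^{-2})$, with Lipschitz bound $e^\tau$, that classifies all of $K$ correctly. Once \eqref{eq:stab} has lowered the bound from $e^\tau$ to $1$, every point of $K$ is misclassified.

\section{Stabilisation with a spectral norm constraint}\label{sec:cap}
The dependence on the width disappears if the perturbation is also controlled in spectral norm. The second part of the next theorem gives the cost of this control.

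\begin{theorem}\label{th:cap}
Let $L\ge1/\alpha$.
\begin{itemize}
\item[(a)] For $\varphi\in\cH_{d,R}$ and $\tau>0$, there is a unique matrix $\Delta$ of least Frobenius norm with $\ds(A+\Delta)\le\ds(A)-\tau$ and $\|\Delta\|_2\le L\tau$. It satisfies $\|\varphi[A+\Delta]-\varphi\|_{\infty,K}\le CL\tau$, where $C$ depends only on $R$ and $K$.
\item[(b)] For the matrices $A$ constructed in Theorem \ref{th:rewrite}, every $\Delta$ with $\ds(A+\Delta)\le\delta$ satisfies
\[
\|\Delta\|_2+\frac{\|\Delta\|_F}{\tau\sqrt d}\ge\frac1C .
\]
In particular, if $\|\Delta\|_2\le L\tau\le1/(2C)$, then $\operatorname{rank}\Delta\ge d/(2CL)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
The feasible set in (a) is closed and convex, and it contains $-(\tau/\alpha)I$. The estimate follows from Lemma \ref{lem:pert}.

For (b), Lemma \ref{lem:lift}(c) gives $E^\top WE=B-\bar B$. We use \eqref{eq:normal} with $A'=A+\Delta$, and then \eqref{eq:WU}:
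\[
\|B-\bar B\|_F^2=\langle W,U\rangle_F\le-\langle W,\Delta\rangle_F\le\sqrt k\,\|B-\bar B\|_F\|\Delta\|_2+\frac{C\|\Delta\|_F}{\tau\sqrt d}.
\]
The statement on the rank follows from $\|\Delta\|_F^2\le\|\Delta\|_2^2\operatorname{rank}\Delta$.
\end{proof}

On these matrices, for small $\tau$, a shift by a multiple of the identity as in \cite{contr} is thus optimal up to constants, in both rank and Frobenius norm, among the stabilising perturbations of spectral norm $O(\tau)$.

\section{Conclusions}
We have described what minimal-norm stabilisation can do to the function computed by a neural ODE with bounded parameters. If the logarithmic norm bound is lowered by much less than $d^{-1/2}$, the function hardly changes. From that scale on, the stabilisation path can approximate any continuous curve of functions, and the off-diagonal weights of any network can be rewritten after a widening that leaves its function intact. Closeness of $\delta$ to $\ds$ therefore gives no guarantee of accuracy that is uniform in the width, whereas a bound on $\|\Delta\|_2$ does. These are worst-case results. We have not shown that the matrices produced by ordinary training behave in this way.

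\end{document}
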